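# Safety-Critical Output-Feedback Control of Linear Robots Among Fast, Separated Convex Obstacles: Exact Solvability and the Price of Unstable Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear mobile robots can avoid arbitrarily fast obstacles with a finite-range sensor while keeping their internal states bounded. The robot is controllable, observable and translation invariant, moves in at least two dimensions, and has no input constraints. The obstacles are convex and uniformly separated, with known bounds $w$ on their speed and $\Delta$ on their diameter. Disturbances and position errors have known bounds of any size. Range errors are at most a fixed fraction of the safety margin. The robot starts outside this margin with an arbitrary unknown internal state. For $\Delta<\infty$, we prove that every such robot can be kept safe, and that it can follow its nominal motion exactly whenever that motion is outside the margin. For $\Delta=\infty$, this safety problem is solvable for all $w$ if and only if every scalar projection of the position is a minimum-phase output. This condition is strictly weaker than minimum phase of the robot. We also bound the least top speed needed by an unperturbed robot starting at rest. For large $w$ and $\Delta$, it has order exactly $w\Delta$ when the condition fails, and order exactly $w$ for minimum-phase robots.

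## I. Introduction

A mobile robot that follows velocity commands in an unmapped environment must decide from onboard range measurements when and how to depart from them. Control barrier functions provide a standard way to do so [2], and recent designs account for unmeasured states [3], [4].

Wu, Liu, Ding, Li, Chai and Jiang [1] treat finite-range scans and unmeasured internal dynamics together. They prove safety among separated convex obstacles for a linear robot that is minimum phase and has a full-row-rank decoupling matrix. Their robustness theorem requires sufficiently slow obstacles, sufficiently small perturbations, a bounded initial internal state, and a sufficiently large initial distance. This leaves open which restrictions belong to the problem and which belong to the design.

The main issue is minimum phase. An approaching obstacle dictates part of the robot's motion, and unstable zero dynamics can turn this motion into unbounded internal growth. Such limitations are known for convex output constraints [6], step responses [7], and barrier-function filters [5]. Hybrid avoidance controllers for linear systems with drift are given in [8], for known static obstacles and measured states. These results do not decide what is possible against unknown moving obstacles.

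The contribution of this paper is twofold. Both parts concern the robot class of [1], in dimension at least two, under the assumptions of Section II.

- *Exact solvability.* Among separated convex obstacles of bounded diameter, no condition on the zeros is needed. If unbounded obstacles are allowed, all obstacle speeds can be handled exactly when no unstable zero has a real output direction (Theorem 1). No decoupling condition is used. The initial internal state is arbitrary, and only the range error has to be small.
- *The price of unstable zeros.* For large obstacle speed $w$ and diameter $\Delta$, one unstable zero with a real direction raises the necessary robot speed from order $w$ to order $w\Delta$ (Theorem 2). The lower bound holds even if the obstacle motion is known in advance. The upper bound is attained with noisy, finite-range measurements.

Our controllers use the exact robot model and contain discrete logic, whereas the controller of [1] is Lipschitz. Their inputs are bounded along each trajectory but can be large. Constants are not optimized.

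Several ingredients are classical. The architecture is that of model-recovery anti-windup [9]. We also use Moreau's catching-up scheme [10], boundary following [11], doubling search [12], moment cancellation as in input shaping [13], Macbeath regions [14], and average dwell time [16]. Staggered obstacles appear in the navigation lower bounds of [17]. The key step here is a causal search that finds, in length $O(\Delta)$, a boundary arc on which the search's own effect on the zero dynamics can be cancelled.

*Notations:* $|\cdot|$ is the Euclidean norm, $\mathcal B_r$ is the closed ball of radius $r$ about the origin, and $\operatorname{co}$ denotes the convex hull. We write $\partial=d/dt$ and $C^\dagger=C^T(CC^T)^{-1}$. The letter $c$ denotes positive constants that depend only on the robot model and may change from line to line.

## II. Problem Formulation

*Obstacles:* There are finitely or countably many obstacles $\mathcal O_i(t)\subset\mathbb R^n$, where $n\ge2$. Let $d_i(y,t)$ be the distance from $y$ to $\mathcal O_i(t)$, and let $d=\inf_i d_i$.

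*Mobile robot model:* The robot is
$$\dot x=Ax+Bu+\delta_x,\qquad y=Cx\in\mathbb R^n,\qquad \bar y=y+\delta_y. \tag{1}$$
Its internal state is $\eta=N^Tx$, where the columns of $N$ form an orthonormal basis of $\ker C$.

*Control objective:* For a prescribed $D>0$, we require
$$d(y(t),t)\ge D\ \text{ for all }t\ge0,\qquad \eta\text{ and }u\text{ bounded}. \tag{2}$$
The velocity should also follow a command $v_c$. The tracking guarantee of each controller is stated with its design.

*Control system setup:* Let $R_a(l,t)$ be the distance from $y(t)$ to the obstacles along the unit vector $l$, truncated at the sensing range $D_B>D$. The controller receives $v_c$, $\bar y$, and the scan
$$R_m(l,t)=\min\{\max\{R_a(l,t)+\delta_m(l,t),0\},D_B\}.$$
We call $\bar d(t)=\inf_lR_m(l,t)$ the *reading*.

**Assumption 1.** Each $\mathcal O_i(t)$ is nonempty, closed and convex, with diameter at most $\Delta\in(0,\infty]$. Distinct obstacles are at least $D_o>2D$ apart. Moreover, $|d_i(y,t)-d_i(y,t')|\le w|t-t'|$ for all $i,y,t,t'$.

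**Assumption 2.** $(A,B)$ is controllable, $(A,C)$ is observable, $C$ has full row rank, and $AC^T=0$.

Fix any $D_s\in(D,\min\{D_o/2,D_B\}]$ and put $\epsilon=(D_s-D)/70$.

**Assumption 3.** The signals $v_c,\delta_x,\delta_y$ are measurable and bounded by known constants $\bar v_c,\bar\delta_x,\bar\delta_y$, and $|\delta_m|\le\epsilon$.

Assumption 2 is that of [1]. Assumption 1 covers the translating obstacles of [1] and also allows deformation. The assumptions give
$$|\bar d(t)-\min\{d(y(t),t),D_B\}|\le\epsilon,\qquad d_i\le D_s\ \Rightarrow\ d=d_i, \tag{3}$$
where the implication follows from $d_i+d_j\ge D_o$ for $j\ne i$.

The problem is *solvable* for $(w,\Delta)$ if, for all $\bar v_c,\bar\delta_x,\bar\delta_y$, one causal controller achieves (2) for all admissible obstacles and signals and every $x(0)$ with $d(y(0),0)\ge D_s$.

To measure effort, consider the unperturbed robot with $x(0)=0$ and $v_c=0$. The *minimal speed* $V^*(w,\Delta)$ is the infimum of those $V$ for which one causal controller achieves (2) and $|\dot y|\le V$ against all admissible obstacles with $d(0,0)\ge D_s$. If there is no such $V$, it is infinite.

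## III. Safety-Critical Controller Design

### A. Space Decomposition and Model Recovery

Put $A_\eta=N^TAN$, $B_\eta=N^TB$, $C_\eta=CAN$ and $D_\eta=CB$. The unperturbed robot becomes
$$\dot\eta=A_\eta\eta+B_\eta u,\qquad \dot y=C_\eta\eta+D_\eta u. \tag{4}$$
By [1, Proposition 1], $(A_\eta,B_\eta)$ is controllable and $(A_\eta,C_\eta)$ is observable.

A number $\lambda\in\mathbb C$ is a *zero with direction* $r\in\mathbb C^n\setminus\{0\}$ if some vector $p$ satisfies
$$p^T(\lambda I-A_\eta)=r^TC_\eta,\qquad p^TB_\eta=-r^TD_\eta. \tag{5}$$
It is *unstable* if $\operatorname{Re}\lambda\ge0$. The minimum-phase condition of [1] says that there is no unstable zero.

We call a zero *directional* if $r$ can be chosen real. Every real zero is directional. The absence of directional unstable zeros means that the scalar output $e^Ty$ is minimum phase for every real unit vector $e$.

**Proposition 1.** Under Assumption 2, the origin is not a zero, and there are real matrices $Z,G$ with the following properties.

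(a) If $p^TZ=\lambda p^T$ and $p\ne0$, then $\lambda$ is a zero with direction $G^Tp\neq0$.

(b) Let $q$ be smooth and vanish for $t\le0$, and let
$$\dot\chi=Z\chi+G\dot q,\qquad \chi(0)=0. \tag{6}$$
Then (4) has a solution $(y,\eta,u)=(q,\eta_f,u_f)$ in which $\eta_f$ and $u_f$ are fixed linear functions of $\chi$, $\dot q$, and finitely many derivatives of $\dot q$.

All propositions are proved in Appendix I.

Each controller below generates an *offset* $q$ and applies $u=u_n+u_f$. The nominal input comes from the reduced-order observer of [1], fed with $\bar y-q$:
$$u_n=K\hat\eta+Tv_c,\qquad \hat\eta=\varsigma+L(\bar y-q),\qquad \dot\varsigma=(A_\eta-LC_\eta)\hat\eta+(B_\eta-LD_\eta)u_n, \tag{7}$$
with $\hat\eta(0)=0$. The gains are arbitrary, subject to $A_\eta+B_\eta K$ and $A_\eta-LC_\eta$ being Hurwitz. Since the origin is not a zero, $T$ can be chosen to give unit static gain from $v_c$ to the velocity.

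By linearity, $x_n=x-C^\dagger q-N\eta_f$ satisfies (1) with input $u_n$ and measured output $\bar y-q$. Thus $x_n$ is exactly the trajectory that the nominal closed loop would follow without obstacles. Writing $y_n=Cx_n$, we have $y=y_n+q$.

The nominal loop is exponentially stable in its internal state and observer error. Hence $N^Tx_n$, $u_n$ and $\dot y_n$ are bounded by a known multiple of $|\eta(0)|+\bar v_c+\bar\delta_x+\bar\delta_y$.

*Activation.* Define
$$D_1=D+10\epsilon,\qquad D_2=D+60\epsilon.$$
Keep $q=0$ until $t_0=\inf\{t:\bar d(t)<D_1\}$. By continuity and (3), $t_0>0$ and $d\ge D_1-\epsilon$ up to $t_0$. If $t_0=\infty$, then (2) already holds.

Otherwise, on $[0,\min\{t_0,1\}]$ the available signal
$$\bar y(t)-\bar y(0)-\int_0^tCe^{A(t-\tau)}Bu(\tau)\,d\tau$$
differs from $Ce^{At}N\eta(0)$ by at most a known constant. The observability Gramian on this interval is positive definite, so the controller obtains an upper bound on $|\eta(0)|$. It can therefore compute a number
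$$\nu\ge\max\{\epsilon,\ w+\|\dot y_n\|_\infty\}.$$

*Rounds.* Let $t_k=t_0+kh$, where $h=\epsilon/\nu$ in Sections III-B and III-C, and $h$ is smaller in Section III-D. During the round $[t_k,t_{k+1}]$, write $\phi_i(z)=d_i(y_n(t_k)+z,t_k)$. This function is convex and $1$-Lipschitz, and
$$|d_i(y_n(t)+z,t)-\phi_i(z)|\le\nu h\le\epsilon. \tag{8}$$
Offsets are built from *steps*. A step traverses a segment or circular arc with a fixed monotone $C^\infty$ time profile whose derivatives all vanish at both ends.

*Escape direction.* Suppose that $d(y(t_k),t_k)\ge D_1-3\epsilon$ and $\bar d(t_k)<D_1$. Choose $l$ with $R_m(l,t_k)<D_1$. This ray hits some obstacle $i$ at range $R_a<D_1+\epsilon$. The function $\phi_i$ vanishes at $q(t_k)+R_al$ and is at least $R_a/2$ at $q(t_k)$. Convexity gives
$$\phi_i(q(t_k)-\theta l)\ge\phi_i(q(t_k))+\theta/2,\qquad \theta\ge0. \tag{9}$$

### B. Reflection for Minimum-Phase Robots

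The *reflection rule* holds $q$ constant during a round if $\bar d(t_k)\ge D_1$. Otherwise it moves $q$ by $-2\nu h\,l$ in one step lasting the whole round.

**Proposition 2.** Under Assumptions 1–3, with any $\Delta\le\infty$ and $d(y(0),0)\ge D_s$, the reflection rule gives
$$d(y(t_k),t_k)\ge D_1-2\epsilon,\qquad d(y(t),t)>D,\qquad |\dot q|\le c\nu .$$
Moreover, $\dot y=\dot y_n$ whenever $d(y(t),t)\ge D_s$. If the robot is minimum phase, then (2) holds.

### C. Balanced Orbits Around Bounded Obstacles

If $Z$ is not Hurwitz, reflection may make $\chi$ unbounded. To prevent this, let $\pi(s)=s\det(sI+Z)$ and require in every round that
$$\int_0^hf(t)\,q(t_k+t)\,dt=0\quad\text{for every scalar solution of }\pi(\partial)f=0. \tag{10}$$
This forces the offset to surround the origin, unless it stays on a line. A full tour of the obstacle is unsuitable, because most of it may lie far to one side. We search instead for a suitably balanced part of the boundary.

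A round with $q(t_k)=0$ and $\bar d(t_k)\ge D_1$ is *idle*, and $q$ stays zero. If $q(t_k)=0$ and $\bar d(t_k)<D_1$, choose a two-dimensional subspace $E$ containing $l$, and start at the polar angle of $-l$. If $q(t_k)\ne0$, retain the previous plane $E$. A round that is not idle has three parts.

*1) Sweep.* Before each step, take a reading.

- If $\bar d<D_2-3\epsilon$, step radially outward by $\epsilon$.
- If $\bar d>D_2+3\epsilon$, step radially inward by $\epsilon$.
- Otherwise, step along the circle about the origin through arc length $\epsilon$.

Use polar coordinates $(\varrho,\vartheta)$ with $\vartheta\in\mathbb R$. On each side of the starting angle, record the area $\frac12\int\varrho^2|d\vartheta|$ swept at first visits. In stage $j=0,1,\dots$, turn counterclockwise until the area on that side equals $2^j\epsilon^2$, and then do the same clockwise. The last step on each side is shortened as needed.

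Stop after the first stage at which the traversed set $\mathcal P$ is *balanced*. This means that there are independent $b_1,b_2\in E$ with
$$\pm b_1,\pm b_2\in\operatorname{co}\mathcal P,\qquad \mathcal P\subset\{\mu_1b_1+\mu_2b_2:|\mu_1|,|\mu_2|\le\Lambda\},\qquad \Lambda=10^5. \tag{11}$$

*2) Probe.* By (11), the visited angles span more than a half-turn. Choose two points of the circular steps on opposite rays, and let $z_*$ be one of smaller norm. Return along $\mathcal P$ to $z_*$. Move toward the origin in steps of length at most $\epsilon$, stopping if a reading falls below $D_1$. If no reading does so, including the one at the origin, the *landing point* is $0$. Otherwise it is $z_*$.

*3) Cancellation.* Travel only along the paths already traversed, and end at the landing point. Choose waiting times at twelve points of $\mathcal P$ so that (10) holds. The schedule is given in Appendix I-C.

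**Proposition 3.** Under Assumptions 1–3, with $\Delta<\infty$ and $d(y(0),0)\ge D_s$, this controller is well defined and achieves (2). With $\ell=\Delta+2D_s$, it has the following properties.

(a) $x(t)=x_n(t)$ and $u(t)=u_n(t)$ whenever $d(y_n(t),t)\ge D_s$.

(b) $|y-y_n|\le2\ell$, and $y-y_n$ has zero mean over every round.

(c) $|\dot y-\dot y_n|\le c\,\nu\ell/\epsilon$.

In particular, the robot cannot be held in a deadlock while the nominal motion proceeds.

### D. Lateral Stabilization Near Unbounded Obstacles

A wall cannot be circled, but the robot can move along it. Write $q=a+b$. The *anchor* $a$ follows the reflection rule, and the *excursion* $b$ vanishes at every $t_k$. Then $\omega=\chi-Gb$ satisfies
$$\dot\omega=Z\omega+ZGb+G\dot a. \tag{12}$$
We use $b$ to stabilize (12). The directions in which $b$ is obstructed turn out to stay close to a single line over long time intervals.

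**Proposition 4.** Let Assumptions 1–3 hold with any $\Delta\le\infty$, and let $d(y(0),0)\ge D_s$. If the robot has no directional unstable zero, then $h$ and a causal bounded excursion $b$ can be chosen so that (2) holds. The bounds on $|b|$ and $|\dot q|$ depend only on the robot, $D$, $D_s$ and $\nu$.

Thus the robot stays within a bounded distance of the reflected nominal motion $y_n+a$.

## IV. Exact Solvability and the Minimal Speed

**Theorem 1.** Consider the problem of Section II, with $n\ge2$ and Assumptions 1–3.

(a) If $\Delta<\infty$, it is solvable for every robot and every $w$.

(b) If $\Delta=\infty$, it is solvable for every $w$ if and only if the robot has no directional unstable zero. If $\lambda$ is such a zero and $w>8|\lambda|(D_o-2D)$, then two translating half-spaces defeat every input, even for the unperturbed robot starting at rest.

*Proof.* Propositions 3 and 4 give (a) and the sufficiency in (b). For necessity, let $\lambda$ be an unstable zero with real unit direction $e$. Recall that $\lambda\ne0$.

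*1) The robot must move relative to a resonant frame.* Take the unperturbed robot with $x(0)=0$, and any input that keeps $\eta$ bounded. By (5), the bounded signal $\zeta=p^T\eta$ satisfies
$$\dot\zeta=\lambda\zeta-e^T\dot y,\qquad \zeta(0)=0.$$
Let $\varpi=\operatorname{Im}\lambda$ and define
$$\beta(t)=w\int_0^t\cos(\varpi t')\,dt',\qquad \xi=e^Ty-\beta .$$
Let $\Omega(\tau)$ be the supremum of $|\xi(t)-\xi(t')|$ over $|t-t'|\le\tau$. We claim that
$$\Omega(1/|\lambda|)\ge \frac{w}{8|\lambda|}. \tag{13}$$

Put $\tau=1/|\lambda|$, and assume that $\Omega(\tau)$ is finite. Let $s=\sigma+\mathrm i\varpi$ with $\sigma>\operatorname{Re}\lambda$. Integration by parts and direct calculation give, respectively,
$$\sigma\Big|\int_0^\infty e^{-st}e^T\dot y\,dt\Big|\le|s-\lambda|\,\|\zeta\|_\infty,\qquad \sigma\operatorname{Re}\int_0^\infty e^{-st}\dot\beta\,dt\ge\frac w2 .$$
On $[j\tau,(j+1)\tau]$, integrate $e^{-st}\dot\xi$ by parts with the primitive $\xi-\xi(j\tau)$. The integral has modulus at most $e^{-\sigma j\tau}(1+|s|\tau)\Omega(\tau)$. Also, $\sigma\sum_{j\ge0}e^{-\sigma j\tau}\le\sigma+1/\tau$. Since $\dot\beta=e^T\dot y-\dot\xi$,
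$$\frac w2\le|s-\lambda|\,\|\zeta\|_\infty+(1+|s|\tau)(\sigma+1/\tau)\,\Omega(\tau).$$
Letting $\sigma\downarrow\operatorname{Re}\lambda$ proves (13).

*2) Two walls prevent this motion.* The half-spaces $\{y:\pm(e^Ty-\beta(t))\ge D_o/2\}$ are admissible obstacles. Safety implies $\Omega(\tau)\le D_o-2D$, which contradicts (13) for the stated $w$. ∎

**Theorem 2.** Under the same assumptions, there are positive constants $c_-,c_+,w_0$, depending only on the robot and on $D,D_s,D_o$, such that the following hold for $w\ge w_0$ and $2n^{3/2}D_o\le\Delta<\infty$.

(a) If the robot has a directional unstable zero, then
$$c_-\,w\Delta\le V^*(w,\Delta)\le c_+\,w\Delta .$$

(b) If the robot is minimum phase, then $c_-w\le V^*(w,\Delta)\le V^*(w,\infty)\le c_+w$.

(c) In the remaining case, $c_-w\le V^*(w,\Delta)\le V^*(w,\infty)<\infty$.

*Proof.* *1) Upper bounds.* In the definition of $V^*$, the nominal robot stays at rest. For $w\ge\epsilon$ we may therefore use $\nu=w$ in Propositions 2–4.

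*2) A medium that is slow to cross.* Fix a unit vector $e$, orthonormal coordinates on $e^\perp$, and $\Delta'=\Delta/\sqrt n$. For each $j\in\mathbb Z$, place a layer of flat plates in the hyperplane
$$e^Ty=(j+\tfrac12)D_o+\beta(t),$$
where $\beta(0)=0$ and $|\dot\beta|\le w$. The plates are the closed $(n-1)$-dimensional cubes on which every lateral coordinate is at least $D_o/2$ from $j\Delta'/n+\Delta'\mathbb Z$. They satisfy Assumption 1, and $d(0,0)\ge D_s$.

To cross layer $j$, a safe robot must bring some lateral coordinate within $D_o/2$ of $j\Delta'/n+\Delta'\mathbb Z$. Among $n$ consecutive layers, two must use the same coordinate. Crossing these $n$ layers therefore requires lateral travel of at least
$$\Delta'/n-D_o\ge\Delta/(2n^{3/2}).$$
With $\xi=e^Ty-\beta$ and $\Omega$ as before, the bound $|\dot y|\le V$ gives
$$\Omega(\tau)\le nD_o\big(1+2n^{3/2}V\tau/\Delta\big)\qquad\text{for all }\tau>0. \tag{14}$$

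*3) Lower bounds.* For any robot, take $\beta=wt$. Then $\Omega(\tau)\ge(w-V)\tau$. Letting $\tau\to\infty$ in (14) gives $w-V\le nV$, which proves the lower bounds in (b) and (c).

For (a), take $e$ and $\beta$ from the proof of Theorem 1. Combining (13) and (14) gives
$$w\le8nD_o|\lambda|+16n^{5/2}D_oV/\Delta .$$
Hence $V\ge w\Delta/(32n^{5/2}D_o)$ whenever $w\ge16nD_o|\lambda|$. ∎

**Remark 1.** With $\beta=wt$, inequality (14) shows that any robot staying within a bounded distance of its starting point needs $V\ge w\Delta/(2n^{5/2}D_o)$. The order $w\Delta$ in Proposition 3 is thus optimal for its tracking guarantee, even for a single integrator.

**Remark 2.** The plate family is infinite, but a robot of bounded speed senses only finitely many plates in finite time. Below the speed bound in (a), finite subfamilies therefore already exclude any bound on $\eta$ that is independent of the number of obstacles.

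## V. Examples

Each planar robot below satisfies Assumption 2 when realized as in (4), with a minimal realization of its velocity dynamics.

The double integrator simulated in [1] has no zeros. Proposition 2 keeps it safe for every obstacle speed and every initial velocity, starting from any clearance of at least $D_s$.

Next, let each axis have the transfer function $(1-s^2/\lambda^2)/s^4$ with $\lambda>0$. This is the form of the linearized lateral dynamics of a vertical takeoff aircraft with thrust coupling. The zero $\lambda$ is directional. This robot cannot withstand fast walls. It can avoid fast obstacles of any bounded diameter, at a necessary and sufficient speed of order $w\Delta$.

Finally, consider the transfer matrix
$$\frac1{s^3}\begin{bmatrix}s-1&1\\-1&s-1\end{bmatrix}.$$
Its zeros $1\pm\mathrm i$ have directions $(1,\pm\mathrm i)^T$, so neither is directional. This robot is not minimum phase, yet Theorem 1 keeps it safe between walls moving at any given speed.

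## VI. Conclusions

For translation-invariant linear robots among separated convex moving obstacles, we have characterized when finite-range output feedback can provide safety with bounded internal states at all obstacle speeds. The only obstruction is the combination of unbounded obstacles and a directional unstable zero. Among large bounded obstacles, such a zero costs a factor of order $\Delta$ in speed. The growth of $V^*$ with $w$ in case (c) of Theorem 2 remains open, as does the problem with prescribed actuator limits.

## Appendix I. Proof of the Propositions

### A. Proof of Proposition 1

If (5) holds with $\lambda=0$, then $(Np+C^Tr)^T[AN,\ B]=0$. Since $A=ANN^T$, controllability gives $Np+C^Tr=0$ and hence $r=0$. So the origin is not a zero.

We use standard polynomial-matrix facts [18]. By controllability, there are real polynomial matrices $X,U$ such that the columns of $[X(s);U(s)]$ form a basis of $\ker[sI-A_\eta,\ -B_\eta]$ for every $s\in\mathbb C$. Put $\mathcal N=C_\eta X+D_\eta U$. Then (5) has a solution $p$ exactly when $r^T\mathcal N(\lambda)=0$. In particular, $\mathcal N(0)$ has full row rank.

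After unimodular column operations, we may assume that $\mathcal N=[\mathcal L,\ 0]$ with $\mathcal L$ square and nonsingular. Let $X_1,U_1$ be the first $n$ columns of $X,U$. Write
$$\mathcal L(s)^{-1}=Q(s)+H(sI-Z)^{-1}G,$$
with $Q$ polynomial and $(Z,G,H)$ minimal.

Put $W=(sI-Z)^{-1}G\mathcal L$. Both $(sI-Z)W$ and $HW=I-Q\mathcal L$ are polynomial. By observability, $[sI-Z;H]$ has a polynomial left inverse, so $W$ is polynomial. If $p^TZ=\lambda p^T$, then $p^TG\mathcal L(s)=(s-\lambda)p^TW(s)$ vanishes at $\lambda$. Controllability gives $G^Tp\ne0$. This proves (a).

The signal $\varphi=Q(\partial)\dot q+H\chi$ vanishes for $t\le0$ and satisfies $\mathcal L(\partial)\varphi=\dot q$. Taking $\eta_f=X_1(\partial)\varphi$ and $u_f=U_1(\partial)\varphi$ proves (b), since (6) eliminates the derivatives of $\chi$. ∎

### B. Proof of Proposition 2

The bound at $t_0$ was established in Section III-A. Suppose that it holds at $t_k$.

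If $\bar d(t_k)\ge D_1$, then (3) and (8) give $d\ge D_1-2\epsilon$ throughout the round. Otherwise, (8) and (9) show that $d_i$ stays in $[D_1-3\epsilon,\ D_1+4\epsilon]$ and ends no lower than it began. By (3), $d=d_i$. In particular, $q$ moves only while $d<D_s$.

We have $|\dot q|\le c\nu$, and each higher derivative of $q$ is bounded. If the robot is minimum phase, then $Z$ is Hurwitz by Proposition 1(a). Hence $\chi$, $\eta_f$ and $u_f$ are bounded. ∎

### C. Proof of Proposition 3

*1) The invariant.* We show by induction that one of the following holds at each $t_k$.

- (I) $q(t_k)=0$ and $d(y(t_k),t_k)\ge D_1-3\epsilon$.
- (O) $z_0=q(t_k)\in E\setminus\{0\}$, and for some $i$,
$$|\phi_i(z_0)-D_2|\le7\epsilon,\qquad \phi_i(-z_0)\le D_2+7\epsilon,\qquad \phi_i(0)\le D_2-14\epsilon .$$

Condition (I) holds at $t_0$. Idle rounds are safe and preserve (I), by (3) and (8).

Consider any other round. Write $\phi=\phi_i$, where in case (I) the index comes from (9). In both cases $\phi(0)\le D_2-14\epsilon$. Define
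$$\mathcal K=\{z\in E:\phi(z)\le D_2\},\qquad \mathcal M=\mathcal K\cap(-\mathcal K).$$
The set $\mathcal K$ has diameter at most $\ell$ and contains the disc of radius $D_2-\phi(0)$ about the origin. Let $\gamma(z)=\inf\{\theta>0:z\in\theta\mathcal K\}$. Convexity along rays gives
$$\phi(z)\ge D_2-7\epsilon\Rightarrow\gamma(z)\ge\tfrac12,\qquad \phi(z)\le D_2+7\epsilon\Rightarrow\gamma(z)\le\tfrac32 . \tag{15}$$

Let $\bar z(\vartheta)$ be the boundary point of $\mathcal K$ at angle $\vartheta$, and let $\bar z_0$ be the one at the starting angle. Then $\bar z_0\in3\mathcal M$. In case (O), this follows from (15). In case (I), inequality (9) gives $|\bar z_0|\le2(D_2-\phi(0))$.

*2) The sweep is safe.* While $\phi\le D_2+7\epsilon$, properties (3) and (8) give $d=d_i$ and $|\bar d-\phi|\le2\epsilon$.

An outward step therefore starts at $\phi<D_2-\epsilon$, and an inward step starts at $\phi>D_2+\epsilon$. Each moves toward $\bar z(\vartheta)$ without crossing it. Along such a step, $|\phi-D_2|$ does not increase. This follows from convexity where $\phi>\phi(0)$, and from (9) on the initial ray in case (I).

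A circular step starts at $|\phi-D_2|\le5\epsilon$ and satisfies
$$|\phi-D_2|\le6\epsilon \tag{16}$$
throughout. Consequently, $D_1-3\epsilon\le\phi\le D_2+7\epsilon$ on all of $\mathcal P$.

*3) The sweep takes $O(\ell/\epsilon)$ steps.* John's theorem for symmetric planar convex bodies [15] gives a linear map $\mathsf T$ of $E$ with $\mathcal B_1\subset\mathsf T\mathcal M\subset\mathcal B_{\sqrt2}$. Then $\|\mathsf T^{-1}\|\le\ell$ and $\mathsf T\bar z_0\in\mathcal B_5$.

Let $A_j=2^j\epsilon^2|\det\mathsf T|$. Since $\mathcal M$ contains the disc of radius $14\epsilon$, we have $A_0<1$. Let $j_*$ be the first index with $A_{j_*}\ge720$, so that $A_{j_*}<1440$.

By (15) and (16), the sector of $\mathsf T\mathcal K$ covered on either side after stage $j$ has area between $\frac49A_j$ and $4A_j$. Every supporting line of $\mathsf T\mathcal K$ is at distance at least one from the origin. The corresponding boundary arc thus has length at most $8A_j$.

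Suppose that stage $j_*$ is reached. Each of the two sectors then has area at least $320$, which exceeds the area of $\mathcal B_{10}$. By Lemma 1(b) in Appendix II, the sweep has visited the ray of every boundary point of $\mathsf T\mathcal K$ in $\mathcal B_5$. Lemma 1(a) and (15) give $\mathcal B_{1/4}\subset\operatorname{co}\mathsf T\mathcal P$.

The arc-length bound places $\mathsf T\mathcal P$ in the disc of radius $\frac32(5+8\cdot1440)<\Lambda/4$. So (11) holds with $\mathsf Tb_1,\mathsf Tb_2$ orthogonal and of length $\frac14$. The sweep therefore stops by stage $j_*$.

Over all stages, $\bar z(\vartheta)$ travels a Euclidean distance of at most
$$32\,\ell\sum_{j\le j_*}A_j\le c\ell .$$
By (15), the circular steps have total length at most $\frac32$ times this distance.

Each radial step lowers $\big|\varrho-|\bar z(\vartheta)|\big|$ by $\epsilon$. This quantity is initially at most $\ell$, and circular steps raise it by at most $c\ell$ in total. Finally, at most $2(j_*+1)$ steps are shortened, and $2^{j_*}\le c\ell^2/\epsilon^2$. The sweep and the probe together therefore use at most $J=\lceil c\ell/\epsilon\rceil$ steps.

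*4) The probe restores the invariant.* Every probe step starts at $\phi\ge D_1-2\epsilon$. Hence $\phi\ge D_1-3\epsilon$ along the probe, and convexity gives $\phi\le D_2+6\epsilon$. If the landing point is $0$, then $\phi(0)\ge D_1-2\epsilon$, and (I) holds at $t_{k+1}$.

Otherwise, $\phi(\theta z_*)\le D_1+2\epsilon=D_2-48\epsilon$ for some $\theta\in[0,1]$. The point $-z_*$ lies between the two chosen opposite points, so $\phi(-z_*)\le D_2+6\epsilon$. Therefore
$$\phi(0)\le\frac{\phi(\theta z_*)+\theta\phi(-z_*)}{1+\theta}\le D_2-21\epsilon .$$
Together with (8) and (16), this gives (O) at $t_{k+1}$.

*5) Cancellation takes a bounded number of trips.* Rescale the round to $\theta\in[0,1]$, and let $m=\deg\pi$. The rescaled equation in (10) is monic, with coefficients polynomial in $h$. Let $f:[0,1]\to\mathbb R^m$ collect its fundamental solutions with identity initial data, and put $\mathcal G=\int_0^1ff^Td\theta$. By continuity and compactness, $f$, $f'$ and $\mathcal G^{-1}$ are bounded uniformly for $h\in[0,1]$.

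Use the coordinates on $E$ given by $b_1,b_2$. For $Y\in\mathbb R^{2\times m}$, put $\mu_Y=Y\mathcal G^{-1}f$, so that $\int_0^1\mu_Yf^Td\theta=Y$. There is $r_0>0$, depending only on the robot, such that $|Y|\le r_0$ implies $|\mu_Y|\le\frac12$ on $[0,1]$. Every $\mu$ with $|\mu|\le\frac12$ is the convex combination
$$\mu=\sum_{j=1}^2\sum_\pm\tfrac14(1\pm2\mu_j)(\pm b_j).$$
Each $\pm b_j$ is a convex combination of three points of $\mathcal P$. Thus $\mu$ is a convex combination of fixed points $g_1,\dots,g_{12}\in\mathcal P$, with weights affine in $\mu$.

Divide $[0,1]$ into $n_c\ge3$ equal cells, and give every step the duration $1/(12n_c^2J)$. Any trip along the traversed paths fits into time $1/(12n_c^2)$. Pad each trip to exactly this duration, and use the following schedule.

- In the first cell, perform the sweep and the probe, and go to $g_1$.
- In each intermediate cell, visit $g_1,\dots,g_{12}$ and return to $g_1$. Divide the remaining time among these points according to the weights of $\mu_Y$ at the cell's left endpoint.
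- In the last cell, go to the landing point.

Call the resulting path $q_Y$. The probe lies in $\operatorname{co}\mathcal P$, so the coordinates of $q_Y$ are bounded by $\Lambda$.

On each intermediate cell, $\int(q_Y-\mu_Y)f^Td\theta$ has norm at most $c\Lambda/n_c^2$. This holds because travel takes time $1/n_c^2$ and both $f$ and $\mu_Y$ are Lipschitz. Each end cell contributes at most $c\Lambda/n_c$. Hence the continuous map $\Phi(Y)=\int_0^1q_Yf^Td\theta$ satisfies
$$|\Phi(Y)-Y|\le c\Lambda/n_c .$$
Fix $n_c$, depending only on the robot, so that the right side is at most $r_0$. Brouwer's theorem, applied to $Y\mapsto Y-\Phi(Y)$, gives $Y$ with $\Phi(Y)=0$. This is (10). The first cell does not depend on $Y$, so the schedule is causal.

*6) Conclusion.* Throughout the round, $d=d_i\ge D_1-4\epsilon>D$. By (15), $|q|\le\frac32\ell$, and (10) includes $f=1$. This proves (b). The step duration gives $|\dot q|\le c\epsilon J/h\le c\nu\ell/\epsilon$, which is (c). Circular steps have radius at least $7\epsilon$, so each higher derivative of $q$ is also bounded.

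By (6), $\partial(\chi-Gq)=Z(\chi-Gq)+ZGq$. The entries of $e^{-Zt}$ solve $\pi(\partial)f=0$, so (10) gives $\chi-Gq=0$ at every $t_k$. Thus $\chi$, $\eta_f$ and $u_f$ are bounded, and they vanish in idle rounds. This proves (2).

If $d(y_n(t),t)\ge D_s$, then $\phi_i(0)\ge D_s-\epsilon$ for all $i$ in the current round. This excludes (O) and makes the round idle, which proves (a). ∎

### D. Proof of Proposition 4

*1) Every hyperplane suffices for stabilization.* For a real unit vector $e$, put $P_e=I-ee^T$. If $(Z,ZGP_e)$ were not stabilizable, there would be $p\ne0$ with $p^TZ=\lambda p^T$, $\operatorname{Re}\lambda\ge0$ and $\lambda p^TGP_e=0$. By Proposition 1, $\lambda\ne0$, and $\lambda$ would be a zero with direction $e$. This is excluded.

A stabilizing gain and its Lyapunov function remain valid for nearby $e$. By compactness of the sphere, there are uniformly bounded matrices $F_e$ with range in $e^\perp$, and constants $c_1\ge1$ and $\alpha>0$, such that $Z_e=Z+ZGF_e$ satisfies
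$$|\exp(Z_et)|\le c_1\exp(-2\alpha t).$$
Fix $T_w>0$ with $c_1^2\le\exp(\alpha T_w)$. We will choose radii $\theta,\rho_0$ and $\rho=\rho_0+\theta+\epsilon$, and then $h$ dividing $T_w$ with $3\nu h\le\epsilon$.

*2) Survey.* In round $k$, put $\psi_i(z)=d_i(y(t_k)+z,t_k)$ and $\psi=\inf_i\psi_i$. Since $b(t_k)=0$, the proof of Proposition 2 applies to the anchor and gives $\psi(0)\ge D+8\epsilon$. During the round, the true clearance differs from $\psi(b)$ by at most $3\nu h\le\epsilon$.

Let $b$ perform a depth-first search from $0$ on the grid $(\epsilon/\sqrt n)\mathbb Z^n\cap\mathcal B_\rho$. Nodes within distance $\epsilon$ are adjacent. A node is *open* if its reading is at least $D+5\epsilon$. The search steps back from every other node.

Open nodes have $\psi\ge D+3\epsilon$, so every traversed edge has true clearance at least $D+\epsilon$ throughout the round. Conversely, every visited node with $\psi\ge D+7\epsilon$ is open.

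Let $\mathcal S$ be the set of open nodes, which contains $0$. Let $\mathcal F$ be the path component of $0$ in $\{\psi\ge D+8\epsilon\}\cap\mathcal B_{\rho_0+\theta}$. The closed Voronoi cubes meeting a path in $\mathcal F$ give a chain of adjacent nodes within $\epsilon/2$ of that path. Hence every point of $\mathcal F$ is within $\epsilon$ of $\mathcal S$.

*3) Blocked directions are nearly parallel.* Call a unit vector $e$ *blocked* if $e^Tg<\theta-\epsilon$ for all $g\in\mathcal S$. Then $e^Tz<\theta$ on $\mathcal F$. Apply Lemma 2 to the disjoint sets $\{\psi_i\le D+8\epsilon\}$. It shows that one obstacle is within $\theta+D_s$ of every point of $e^\perp\cap\mathcal B_{\rho_0}$, in coordinates centered at $y(t_k)$.

Suppose that $e$ and $e'$ are blocked in rounds at most $T_w$ apart. Each $\psi_i$ changes by at most $3\nu h$ per round. In the later round, each of the two discs therefore lies within
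$$\theta'=\theta+D_s+3\nu T_w$$
of its obstacle.

If the two obstacles differ, take a hyperplane separating them. If they coincide, take a hyperplane through the origin with the obstacle on one side. In either case the hyperplane meets $\mathcal B_{\theta'}$. Its unit normal $e_0$ then satisfies $\rho_0|P_ee_0|\le2\theta'$ and $\rho_0|P_{e'}e_0|\le2\theta'$. Therefore $|P_ee'|\le4\theta'/\rho_0$. We set $\rho_0=4\theta\theta'/\epsilon$.

*4) Feedback.* Divide time from $t_0$ into windows of length $T_w$. In each window, use an arbitrary fixed $e$ until a survey first finds a blocked direction. From that round to the end of the window, use this direction as $e$. Put $b_k=F_e\omega(t_k)$, and suppose for now that $|b_k|\le\theta-\epsilon$.

If a unit vector $e'$ is not currently blocked, then $e'^Tb_k\le\max_{g\in\mathcal S}e'^Tg$. If it is blocked, then $e'^Tb_k\le\theta|P_ee'|\le\epsilon$, while the same maximum is nonnegative. By separation, $b_k$ is within $\epsilon$ of $\operatorname{co}\mathcal S$.

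Express the nearest point of $\operatorname{co}\mathcal S$ as a convex combination of $n+1$ nodes. After the survey, let $b$ travel along traversed edges, wait at these nodes in the corresponding proportions, and return to $0$. The number of steps is bounded in terms of the grid size. Fix the step duration so that all travel, including the survey, takes at most the fraction $\epsilon/(2\rho)$ of the round. The mean of $b$ is then within $2\epsilon$ of $b_k$.

*5) Boundedness.* Write $\omega_k=\omega(t_k)$, so that $\omega_0=0$. Integrating (12) and using $\epsilon\le\nu$ gives
$$\omega_{k+1}=\exp(Z_eh)\,\omega_k+h\delta_k,\qquad |\delta_k|\le c\big(\nu+h(\rho+|\omega_k|)\big).$$
There are at most two switches of $e$ per window. The homogeneous transition matrix over a time span $t$ thus has norm at most $c_1^5\exp(-\alpha t)$.

Consequently, there is $c_2$, depending only on the robot, such that $|\omega_{k+1}|\le c_2\nu$ whenever $h(\rho+|\omega_j|)\le\nu$ and $|b_j|\le\theta-\epsilon$ for all $j\le k$.

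Choose $\theta=\epsilon+c_2\nu\sup_e|F_e|$. Then choose $\rho_0$ and $\rho$ as above, and finally $h$ with $h(\rho+c_2\nu)\le\nu$. Induction gives $|\omega_k|\le c_2\nu$ and $|b_k|\le\theta-\epsilon$ for all $k$. Hence $\chi$ and each derivative of $q$ are bounded, and Proposition 1 yields (2). ∎

## Appendix II. Two Geometric Lemmas

**Lemma 1.** Let $\mathcal K\subset\mathbb R^2$ be compact and convex, with $\mathcal B_1\subset\mathcal K\cap(-\mathcal K)\subset\mathcal B_{\sqrt2}$.

(a) For every unit vector $e$, some boundary point $z\in\mathcal B_5$ satisfies $e^Tz=\frac12$.

(b) Any two boundary points in $\mathcal B_5$ are joined by a boundary arc contained in $\mathcal B_{10}$.

*Proof.* If $p\pm f\in\mathcal K$ and $p\ne0$, convex combinations with $-p/|p|$ show that $\pm f/(1+|p|)\in\mathcal K$. The same is trivially true for $p=0$. Hence
$$|f|\le\sqrt2\,(1+|p|). \tag{17}$$

For (a), take the chord through $p=e/2$ perpendicular to $e$. By (17), its nearer endpoint lies in $\mathcal B_5$.

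For (b), suppose that both arcs leave $\mathcal B_{10}$, and choose a point of norm $10$ on each. The smaller angle between these two points contains the ray of one of the given boundary points. The segment joining them lies in $\mathcal K$ and meets that ray, so it meets $\mathcal B_5$. Write its endpoints as $p\pm f$. Then $p\perp f$ and $|p|\le5$, so (17) gives $100=|p|^2+|f|^2\le97$, a contradiction. ∎

**Lemma 2.** Let $\{\mathcal K_i\}$ be a locally finite family of disjoint closed convex sets in $\mathbb R^n$, $n\ge2$, none containing $0$ in its interior. For $\theta,\rho_0>0$, let $\mathcal F$ be the path component of $0$ in $\mathcal B_{\rho_0+\theta}\setminus\bigcup_i\operatorname{int}\mathcal K_i$. If a unit vector $e$ satisfies $e^Tz<\theta$ on $\mathcal F$, then one set $\mathcal K_i$ is within $\theta$ of every point of $e^\perp\cap\mathcal B_{\rho_0}$.

*Proof.* The intersection of $\mathcal F$ with the segment $[0,\theta e]$ is a finite union of closed intervals. Let $z=\tau e$ be its highest point, where height is measured along $e$. Then $\tau<\theta$, and the segment enters the interior of some $\mathcal K_i$ at $z$.

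Fix a unit vector $f\perp e$, and consider the section of $\mathcal K_i$ by the plane spanned by $f$ and $e$. It lies above a nonvertical supporting line at $z$. After replacing $f$ by $-f$ if necessary, this line has slope $\kappa\ge0$.

Intersect the section with $\{0\le f^Ty\le\rho_0,\ e^Ty\le\theta\}$. The result is a compact convex body in $\mathcal B_{\rho_0+\theta}$. Its boundary consists of a segment $[z,z']$ on the axis, with $z'$ higher than $z$, and another arc from $z$ to $z'$.

Follow this arc from $z$ until it first reaches $z'$, height $\theta$, or the line $f^Ty=\rho_0$. Up to and including that point, it lies on the boundary of $\mathcal K_i$, and hence in $\mathcal F$. The first two alternatives contradict the choice of $z$ and the hypothesis. So $\mathcal K_i$ contains $\rho_0f+\tau_+e$ for some $\tau_+\in[0,\theta]$. In particular, $\kappa\rho_0\le\theta$.

On the side $-\rho_0\le f^Ty\le0$, the section therefore has height at least $-\theta$. The same argument gives $-\rho_0f+\tau_-e\in\mathcal K_i$ with $|\tau_-|\le\theta$. Since $f$ was arbitrary, convexity completes the proof. ∎
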